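# A Bad Network for the Out-of-Kilter Method with Random Costs and Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct sparse networks with $n$ nodes on which the Out-of-Kilter method needs $2^{\Omega(n/\log^3 n)}$ steps with probability tending to 1. The costs are independent and uniform on $[0,1]$. Every capacity and nonzero lower bound is a polynomially bounded integer times an independent uniform factor from $[1,2]$.

The method starts with zero flows and zero node numbers, and keeps each selected arc until that arc is in kilter. It may select arcs and augmenting paths in any way, with full knowledge of the data.

On the same problems, Zadeh's alternative (remove the lower bounds, then augment along shortest paths) needs $O(n^2)$ augmentations in expectation, by a theorem of Brunsch et al. Thus Out-of-Kilter has exponential smoothed complexity, and Zadeh's change of variables can save an exponential factor on random data.

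## Introduction

Zadeh [11] proposed that the Out-of-Kilter method of Fulkerson [6] and Minty [8] be replaced by a change of variables followed by a "Path" method, that is, by augmentation along shortest paths. He showed that Out-of-Kilter is itself a Path method on the transformed problem when costs are non-negative. He also gave shortest path problems on which it takes order $n^5$ steps where order $n^3$ suffices.

How much is gained by the replacement? Worst case bounds do not answer this, since both methods are exponential on Zadeh's earlier networks [10]. Those networks depend on finely tuned numbers. Smoothed analysis [9] asks what remains when the graph is arbitrary but the numbers are partly random.

For Path methods the answer is known. Brunsch, Cornelissen, Manthey, Röglin and Rösner [2] proved a polynomial expected bound under random costs. Cornelissen and Manthey [4] obtained an improved smoothed bound for minimum-mean cycle canceling, and a polynomial lower bound for the network Simplex method.

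We show that Out-of-Kilter has no polynomial expected bound, even if capacities and positive lower bounds are random as well. No rule for choosing arcs or paths repairs this. We know of no earlier superpolynomial lower bound for the method under random costs.

The cause is the treatment of out-of-kilter arcs that have not yet been selected. Such an arc passes flow in one direction, whatever the node numbers are. We use these arcs to make the method run Euclid's algorithm on its own data. This produces two exponentially small numbers, from which the method assembles an exact scale model of a bad network. It then has to solve the model.

Two ingredients have precedents. The bad network is that of [10], in the recursive form used by Disser and Skutella [5], who also made flow algorithms perform computations. Backman and Huynh [1] simulated Euclid's algorithm by bad choices of Ford–Fulkerson augmenting paths, whereas here it is forced under all choices. For policy iteration, Christ and Yannakakis [3] proved smoothed lower bounds with examples that tolerate noise. Our example needs the noise: small integer costs permit only polynomially many changes of node numbers (Theorem 3).

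## Review of the Method

Arc $(i,j)$ has lower bound $\ell_{ij}$, capacity $c_{ij}$, cost $d_{ij}$ and flow $f_{ij}$. Given node numbers $\pi_i$, its modified cost is
$$\bar d_{ij}=\pi_i+d_{ij}-\pi_j .$$
The arc is *tight* if $\bar d=0$. It is *in kilter* if $\ell\le f\le c$, with $f=\ell$ when $\bar d>0$ and $f=c$ when $\bar d<0$. It is

- *usable forward* if $f<\ell$, or if $\bar d\le 0$ and $f<c$;
- *usable backward* if $f>c$, or if $\bar d\ge0$ and $f>\ell$.

We start with $f=0$ and $\pi=0$, so any arc that is out of kilter needs more flow. The method selects such an arc $(u,v)$. Let $X$ be the set of *labeled* nodes, those reachable from $v$ along usable arcs. The following steps are repeated until $(u,v)$ is in kilter.

a) If $u\in X$, there is a *breakthrough*. Flow is sent along a simple usable path from $v$ to $u$ and back through $(u,v)$.

b) If $u\notin X$, there is a *raise*. All node numbers outside $X$ increase by the least $|\bar d|$ among arcs leaving $X$ with $\bar d>0$, $f\le c$, and arcs entering $X$ with $\bar d<0$, $f\ge\ell$. If there is no such arc, the problem is infeasible.

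Arcs that are in kilter stay in kilter [6].

### Time and exposure

Regard a raise as continuous. The set $X$ does not change until the raise is complete. The *time* $\tau$ is the total amount raised so far, so breakthroughs take no time. The *exposure* $e_i=\tau-\pi_i$ is the time node $i$ has spent in $X$. Thus
$$\bar d_{ij}=d_{ij}-e_i+e_j. \tag{1}$$

### Ordinary arcs, links and valves

An *ordinary* arc has zero lower bound and positive cost. It is always in kilter, so
$$f<c\ \Rightarrow\ \bar d\ge0,\qquad f>0\ \Rightarrow\ \bar d\le0. \tag{2}$$
It is usable only when tight: forward if $f<c$, and backward if $f>0$.

A *link of length $x$* is a directed path of $2x$ ordinary arcs whose interior nodes meet no other arcs. Its arcs carry equal flows, so by (2) no two of their modified costs have opposite signs. Hence a link acts as one ordinary arc, whose cost is the sum and whose capacity is the minimum of those of its arcs. We treat it as one arc.

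A *valve* is an arc whose flow is below its lower bound. It is usable forward and not backward, regardless of the node numbers.

## The Result

Give each arc an integer *nominal* lower bound and capacity. *Random data* are obtained by multiplying each nominal value by a uniform factor from $[1,2]$, and drawing each cost uniformly from $[0,1]$. All these draws are independent.

**Theorem 1:** *For every large $k$ there is a network with $O(k\log^3k)$ nodes and arcs, and with nominal values bounded by a polynomial in $k$, having the following properties under random data.*

1. *The circulation problem is always feasible.*
2. *With probability $1-O(1/\log k)$, no execution of Out-of-Kilter from $f=0$, $\pi=0$ brings its first selected arc into kilter with fewer than $2^k$ breakthroughs or fewer than $2^k$ raises.*

*The same holds if the data are rounded up to a suitable $O(k\log^2k)$ binary places.*

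The construction has three parts.

1. We take a small network $H_k$ whose minimum cost, as a function of the flow value, has $2^k$ different slopes.
2. We build a two-terminal network $M$, the *machine*. When flow is sent through it, it computes an exact scaled copy of $H_k$ from its random data and then solves that copy.
3. We join six machines in a ring, so that selecting any out-of-kilter arc in one machine drives the next.

Throughout, $J=k\lceil\ln k\rceil^2$ and $\lambda=\lceil1200\ln k\rceil$.

## Details

### The network to be copied

Let $H_0$ be one arc $(\sigma_0,\omega_0)$ of cost 1 and capacity 1. To form $H_i$, add nodes $\sigma_i,\omega_i$ and four arcs of capacity $2^{i-1}$:
$$(\sigma_i,\sigma_{i-1}),\ (\omega_{i-1},\omega_i)\ \text{ of cost } 8^i,\qquad (\sigma_i,\omega_{i-1}),\ (\sigma_{i-1},\omega_i)\ \text{ of cost } 2\cdot8^i .$$
All costs and capacities in $H_k$ are powers $2^j$ with $j\le3k+1$. Each power occurs at most five times as a cost and at most five times as a capacity.

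**Lemma 1:** *The maximum $\sigma_i$-$\omega_i$ flow in $H_i$ is $2^i$. The minimum cost $F_i(y)$ of a flow of value $y$ is linear between consecutive integers, with slopes $0<\mu_1<\dots<\mu_{2^i}\le4\cdot8^i$.*

**Proof:** We use induction on $i$. Put $\kappa=8^i$, and suppose $w$ of the $y$ units pass through $H_{i-1}$. The others use the two paths of two new arcs each. Such a flow exists exactly when $0\le w\le\min(y,2^i-y)$, and its least cost is
$$F_{i-1}(w)+2\kappa w+3\kappa(y-w).$$
The slopes $\mu$ of $F_{i-1}$ are at most $\kappa/2$, so $w$ should be as large as possible. The slopes of $F_i$ are therefore the numbers $2\kappa+\mu$, followed by the numbers $4\kappa-\mu$ in reverse order. ∎

### Favorable data

A *Euclid step* replaces $(a,b)$ by $(\min(a,b),|a-b|)$. The machine will use two *seed pairs*. One consists of two arc costs. The other consists of two capacities of nominal value 1.

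Call the data *favorable* if

- all costs are positive, and every link of length $x$ has cost between $0.9x$ and $1.1x$;
- for each seed pair, the first coordinate after $J$ Euclid steps lies in $(0,2^{-3k-3}]$.

Denote these two coordinates by $\varepsilon$ (from the costs) and $\eta$ (from the capacities).

**Lemma 2:** *If there are $O(J)$ links, each of length at least $\lambda$, the data are favorable with probability $1-O(1/\log k)$. This remains true after rounding up to multiples of $2^{-5J}$.*

**Proof:** By Hoeffding's inequality, the cost of a link differs from its length $x$ by more than $0.05x$ with probability at most $2e^{-x/400}\le2k^{-3}$.

For either seed pair, $\min(a,b)/\max(a,b)$ has density at most 4. It is almost surely irrational, so no Euclid step produces zero. Let $A_1,A_2,\dots$ be its partial quotients, and let $r_0>r_1>\cdots$ be the successive remainders, beginning with $r_0=\max(a,b)\le2$.

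After $A_1+\dots+A_j$ steps the pair consists of $r_j$ and $r_{j+1}$. Also $r_{i+2}\le r_i/2$, and the larger coordinate never increases. With $j=6k+10$, both coordinates are therefore at most $2^{-3k-4}$ after $J$ steps, provided $A_1+\dots+A_j\le J$.

For a uniform number in $[0,1]$, the probability that $A_i\ge y$, given the earlier quotients, is $(q+q')/(yq+q')\le2/y$. Here $y$ is a positive integer and $q\ge q'$ are the denominators of the last two convergents [7]. For our ratio, then, $\Pr(A_i\ge y)\le8/y$. Markov's inequality, applied to $\sum_i\min(A_i,J)$, gives
$$\Pr(A_1+\dots+A_j\ge J)\le \frac{8j(1+\ln J)}{J}=O(1/\log k).$$

Finally, each number produced has the form $pa+qb$, with integers $|p|,|q|\le2^J$ that are not both zero. By a union bound, all such forms exceed $2^{-3J}$ in absolute value with probability $1-O(2^{-J})$. Rounding changes each form by at most $2^{1-4J}$. It thus preserves every comparison and changes each number by less than a factor of 2. Its effect on a link is less than $0.05x$. ∎

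From now on the data are fixed and favorable.

### Parts of the machine

The machine has terminals $s$ and $t$. A *run* is a finite sequence of steps of two kinds. If $t$ is reachable from $s$ along usable arcs, some flow is sent along a simple usable $s$-$t$ path. Otherwise the nodes not reachable from $s$ are raised, by no more than a full raise. In discussing runs, "labeled" means reachable from $s$, and valves are assumed to remain valves.

The machine is made of the following parts.

**Registers.** A register is a single ordinary arc of nominal capacity $10^3$, with two end nodes of its own. The *value* of a *cost register* is its modified cost. The value of a *flow register* is its flow. The *data nodes* are the ends of the registers, together with one node for each node of $H_k$.

**Switches.** A switch from data node $y$ to data node $x$ consists of a new node $a$, a valve $(y,a)$, and a link $(a,x)$ of length $100\lambda$ and nominal capacity $10^3$. It is *new* while the link is empty, *open* while the link has positive flow below capacity, and *shut* when the link is saturated.

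The link is the only way to leave $a$, so no simple $s$-$t$ path uses it backward. An open switch is tight by (2), and so leads from $y$ to $x$. A shut switch leads nowhere.

**Clock.** The machine executes $Q$ stages. The clock is a chain $s=z_0,z_1,\dots,z_{3Q}$ of links of length $200\lambda$ and nominal capacity $10^7Q$.

**Stages.** Stage $j$ is specified by node sets $S_j,T_j$ and a number $\theta_j\le10^4$. The set $T_j$ consists of at most eight data nodes. The stage has two new nodes $g_j,h_j$ and the following arcs:

- valves from $g_j$ to each node of $S_j$, and from each node of $T_j$ to $h_j$;
- three ordinary arcs $(z_{3j-2},h_j)$, $(z_{3j-1},g_j)$, $(z_{3j},h_j)$, called its first, second and third *taps*, of nominal capacities $1$, $\theta_j$, $10^6$;
- a *drain*, which is a link $(h_j,t)$ of length $100\lambda$ and nominal capacity $10^5$;
- in some stages, an *overflow*, which is a link $(g_j,t)$ of length $\lambda$ and nominal capacity $10^5$.

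### How a stage proceeds

We argue under the condition
$$\text{every data node has exposure at most }6\lambda. \tag{3}$$
The proof of Lemma 5 will show that (3) cannot fail during the part of the run that concerns us.

By (1) and (3), a new switch has modified cost between $84\lambda$ and $116\lambda$ until the stage that opens it. A drain has modified cost at least $90\lambda-8\cdot6\lambda>0$ until its own stage. Neither can be used prematurely.

The clock cannot saturate, since its capacity exceeds that of all taps together. Node $z_i$ becomes labeled when the time equals the cost of the first $i$ clock links, and it stays labeled. These events are at least $180\lambda$ apart.

Suppose that, in all stages before $j$, the first tap, second tap and drain are saturated. Then no earlier $g_i$ is reachable. An earlier $h_i$ leads only to clock nodes that any path from $s$ has already visited. The nodes $g_i,h_i$ of earlier stages thus play no further part, and stage $j$ has three periods.

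1. Node $z_{3j-2}$ is labeled. By (1), within time $1+110\lambda$ the first tap and the drain are both tight. Flow then saturates the tap. The drain remains tight and unsaturated.

2. Node $z_{3j-1}$ is labeled, and within time 1 so is $g_j$. The stage is now *active*, until its second tap saturates. While it is active, the data and switch nodes can be entered only at $S_j$. From them, $t$ can be reached only through $T_j$. The drain has room for all the flow sent.

3. Node $z_{3j}$ is labeled. Within time $1+110\lambda$ the third tap is tight, and flow saturates the drain.

We will see that every stage but the last is active for at most $116\lambda$. Each period therefore ends before the next begins, and the supposition carries over to stage $j+1$. Data nodes are labeled only while a stage is active.

### Instructions

There are six kinds of stage. In the table, $D$ and $I$ are disjoint sets of registers, with $D\neq\emptyset$ and $|D|+|I|\le8$.

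| Stage | $S$ | $T$ | $\theta$ | Overflow |
|---|---|---|---|---|
| Clear a register | its tail | its head | $1$ | no |
| Open a switch $y,a,x$ | $a$ | $x$ | $1$ | no |
| Shut a switch $y,a,x$ | $a$ | $x$ | $10^4$ | yes |
| Shift$(D,I)$ | tails of $D$, heads of $I$ | heads of $D$, tails of $I$ | $100$ | no |
| Push along a chain | its first node | its last node | $100$ | yes |
| Solve | $\sigma_k$ | $\omega_k$ | $100$ | no |

*Clear* is applied to an untouched register. Within time 1 the register becomes tight, and the tap saturates through it. The register is left with modified cost 0 and with flow equal to the capacity of the tap, a number in $[1,2]$.

*Open* acts in the same way on the link of a new switch, within time $116\lambda$.

*Shut* saturates the link of an open switch at once. The tap then saturates through the overflow, within time $1.1\lambda$. Neither Open nor Shut exposes a data node or changes a register.

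Our one arithmetic operation is
$$\mathrm{Move}(D,I):\quad\text{let $\delta$ be the least value in $D$; subtract $\delta$ from each value in $D$ and add it to each value in $I$.}$$
We say that it *reads* $D$ and *writes* $I$.

The program will obey the following rules.

- Each register is written at most twice and afterwards read at most twice.
- A cost register is cleared before it is first written.
- Cost values never exceed 1, and flow values never exceed 2.
- No switch is open between Moves.

**Lemma 3:** *On cost registers, Shift$(D,I)$ performs Move$(D,I)$. It is active for time at most 1 and labels no data nodes outside $D\cup I$.*

**Proof:** The only $s$-$t$ paths go forward through one register of $D$ or backward through one register of $I$. A cost register carries at most 2 units until it is read, and each reading adds at most 200. It therefore never saturates.

If $\delta=0$, some register of $D$ is usable. The tap saturates before any time passes, and no value changes.

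If $\delta>0$, no register of $D$ is usable at first. Before time can advance, all flow in the registers of $I$ is sent back. This takes at most 14 units, so the tap remains unsaturated. The labeled data nodes are now exactly those of $S$. By (1), the values in $D$ fall and those in $I$ rise at unit rate. After time $\delta$ a register of $D$ becomes tight, and the tap saturates. ∎

For flow registers, arrange $D\cup I$ in a *chain*. First come the registers of $D$, each traversed from head to tail. Then come those of $I$, each traversed from tail to head. Provide a new switch from each register's exit to the next register's entrance.

**Lemma 4:** *Opening these switches, applying Push, and shutting the switches performs Move$(D,I)$. The Push is active for time at most $1.1\lambda$ and labels no data nodes outside $D\cup I$.*

**Proof:** During the Push, the labeled data nodes form an initial part of the chain. In particular, until a flow register is read, its head is never exposed without its tail. By (1), every register of $I$ has modified cost at most 1.

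If $\delta=0$, an empty register of $D$ blocks the chain, and no register's flow changes.

If $\delta>0$, all registers of $D$ are tight by (2) and usable backward. Within time $|I|\le7$ all registers of $I$ become usable forward. The overflow is not yet tight. Flow now passes along the chain until a register of $D$ is empty. The amount is exactly $\delta$, since $\delta\le2$ is less than every other limit on the path.

In both cases the chain is now blocked. The overflow becomes tight within time $1.1\lambda$ of activation, and the tap saturates through it. ∎

### The program

Designate two cost registers and two flow registers as seeds. Leave the cost seeds untouched, so that their values are their costs. Clear all other cost registers. Also Clear the two flow seeds, so that their values are two independent capacities from $[1,2]$. These are the seed pairs of Lemma 2. Every other register has value 0.

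For each arc $e$ of $H_k$, reserve a cost register $P_e$ and a flow register $R_e$. Carry out the following once with cost registers and once with flow registers, using fresh registers for all intermediate results.

1. **Shrink.** Starting from the seeds, perform $J$ Euclid steps. One step from $(a,b)$ to $(a',b')$ is
$$\mathrm{Move}(\{a,b\},\{a'\}),\quad \mathrm{Move}(\{a\},\{b'\}),\quad \mathrm{Move}(\{b\},\{b'\}).$$
Let $w_0$ be the first register of the last pair. Its value is $\varepsilon$ or $\eta$.

2. **Double and distribute.** Let $E_j$ consist of the registers $P_e$ with $d_e=2^j$, or of the registers $R_e$ with $c_e=2^j$, according to the case. For $j=0,\dots,3k+1$ perform
$$\mathrm{Move}(\{w_j\},\{w_j',w_j''\}\cup E_j),\quad \mathrm{Move}(\{w_j'\},\{w_{j+1}\}),\quad \mathrm{Move}(\{w_j''\},\{w_{j+1}\}).$$

The rules above are obeyed, because $|E_j|\le5$ and $\varepsilon,\eta\le2^{-3k-3}$. At the end, $P_e$ has modified cost exactly $\varepsilon d_e>0$, and so is empty. The register $R_e$ has flow exactly $\eta c_e>0$, and so is tight.

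To *join* two data nodes, open a switch in each direction between them. For each arc $e=(x,y)$ of $H_k$, join

- $x$ to the tail of $P_e$,
- the head of $P_e$ to the head of $R_e$,
- the tail of $R_e$ to $y$.

The last stage is Solve. There are $Q=O(J)$ stages in all.

**Lemma 5:** *Any run of the machine that lasts for time $700Q\lambda$ has breakthroughs at $2^k$ different positive times.*

**Proof:** Solve becomes active by time $660Q\lambda+1$, and we follow it for one unit of time.

Before Solve, a data node is exposed in at most five stages: one Clear, two writings and two readings. Each is active for at most $1.1\lambda$. As long as (3) holds, therefore, all data nodes have exposure at most $5.5\lambda+1<6\lambda$. So (3) cannot fail in the period considered, and the program is executed as described.

During Solve at most 200 units pass the second tap, so no register or open switch saturates. Joined nodes can always reach one another, and are raised together. Let $\rho_x$ be the amount by which node $x$ of $H_k$ has been raised since Solve became active.

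Let $\varphi_e$ be the flow in $P_e$. Conservation at the joined heads shows that $R_e$ carries $\eta c_e-\varphi_e$. Conservation at the other groups of joined nodes shows that $\varphi$ is a $\sigma_k$-$\omega_k$ flow in $H_k$ with capacities $\eta c_e$. Its value is at most $2^k\eta<1$, so Solve remains active. For $e=(x,y)$,
$$\bar d(P_e)-\bar d(R_e)=\rho_x+\varepsilon d_e-\rho_y .$$

Both modified costs on the left are non-negative, by (2). The first is zero if $\varphi_e>0$, and the second is zero if $\varphi_e<\eta c_e$. Hence $\varphi$ and $\rho$ satisfy complementary slackness for the costs $\varepsilon d_e$.

When Solve has been active for time $\xi$, we have $\rho_{\sigma_k}=0$ and $\rho_{\omega_k}=\xi$. Complementary slackness then says that $\varphi$ minimizes
$$\text{cost}(\varphi)-\xi\cdot\text{value}(\varphi)$$
over flows of all values. By Lemma 1, if $\xi$ is not one of the numbers $\varepsilon\mu_i$, then
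$$\text{value}(\varphi)=\eta\cdot|\{i:\varepsilon\mu_i<\xi\}|.$$
So the flow changes at each of the $2^k$ times $\xi=\varepsilon\mu_i$, all of which lie in $(0,\tfrac12]$. ∎

## Making Every Choice of Arc Bad

A single valve $(t,s)$ would drive the machine if it were selected first. However, the method might select one of the machine's own valves. We now arrange that the choice does not matter.

Add to $M$ a node $s'$ and a valve $(s',s)$. Also add a valve from $t$ to every other node of $M$, except $s'$ and the interior nodes of links. These additions do not affect runs. The valves form no directed cycle, no valve enters $t$, and no valve leaves $s$.

Take six copies $M_0,\dots,M_5$, with indices modulo 6, and put $\Lambda=2000Q\lambda$. For each $i$, add nodes $\alpha_i,\beta_i$ and the following *outer* arcs:

- an ordinary arc to $\alpha_i$ from each node of $M_i$ that is the head of a valve;
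- an ordinary arc from $\beta_i$ to each node of $M_i$ that is the tail of a valve;
- links $(\alpha_i,s'_{i+1})$ and $(t_{i+1},\beta_i)$, each of length $\Lambda$;
- a *return* link $(\alpha_i,\beta_i)$ of length $3\Lambda$.

Let $W$ be twice the total nominal capacity of the ordinary arcs inside the six machines, and let $L=W+1$. Give every valve nominal lower bound $L$ and nominal capacity $2L$. Give every outer arc nominal capacity $2L$ times the number of valves.

**Proof of Theorem 1:** The network has $O(Q\lambda)=O(k\log^3k)$ nodes and arcs, and its nominal values are polynomially bounded. It is feasible, since each valve's lower bound can be sent around the cycle through $\alpha_i$ and $\beta_i$.

By Lemma 2 we may assume that the data are favorable in all six copies and on the outer links. Initially only the valves are out of kilter. By symmetry, let the selected valve $(u,v)$ lie in $M_0$. Suppose it is brought into kilter in finitely many steps. We examine the times $\tau<2.7\Lambda$.

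*1) Distant nodes are not labeled.* Let $\tau_x$ be the time at which $x$ is first labeled. No flow has yet passed through $x$, so if $x\ne v$ it is reached along a forward arc $(y,x)$, and $\tau_x\ge\tau_y$. If that arc is ordinary, it is tight, and
$$\tau_x=\pi_x=\pi_y+d_{yx}\ge\tau_y+d_{yx}.$$
Thus $\tau_x$ is at least the distance from $v$ to $x$, with valves counted as free. Every directed path from $M_0$ to $\beta_1$, $\beta_2$ or $M_3$ uses outer links of total length at least $3\Lambda$. These nodes are therefore not labeled. By (1), no return link becomes tight.

*2) Valves remain valves.* Let $Z$ consist of the nodes reachable from $v$ by valves alone, together with
$$\alpha_0,\ s_1',\ s_1,\ \alpha_1,\ s_2',\ s_2,\ \alpha_2 .$$
Then $u\notin Z$, and no valve leaves $Z$. The only outer arcs leaving $Z$ are return links and the link into $M_3$, and these are empty by 1). So at most $W$ units leave $Z$, and $f_{uv}\le W$.

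Every augmenting cycle is simple and contains $(u,v)$. Hence no arc carries more than $W<L$. All valves remain below their lower bounds, and no outer arc saturates. In particular, $(u,v)$ cannot come into kilter before time $2.7\Lambda$.

*3) The steps within $M_1$ form a run.* The arcs into $\alpha_1$ stay empty. Indeed, the first augmenting path to use one of them could not leave $\{\alpha_1,\alpha_2\}\cup M_2$, by 1). The arcs out of $\beta_1$ also stay empty. Since $(s_1',s_1)$ is not usable backward, an augmenting path that meets $M_1$ must cross it along a simple path from $s_1$ to $t_1$.

At a raise there are three cases.

- If $t_1\in X$, the valves out of $t_1$ label both ends of every ordinary arc and link of $M_1$. None of their modified costs changes.
- If $s_1,t_1\notin X$, none of those ends is labeled, and again nothing changes.
- If $s_1\in X$ and $t_1\notin X$, the labeled ends are exactly those reachable from $s_1$ inside $M_1$. This is a step of a run.

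The elapsed time of this run is therefore $\pi_{t_1}-\pi_{s_1}$.

*4) The run lasts long enough.* We have $\pi_v=0$ and $\pi_u=\tau$. Also $\pi_{s_1}\le\pi_{s_1'}$, since $s_1$ is labeled whenever $s_1'$ is. Apply (2) along the unsaturated paths $v,\alpha_0,s_1'$ and $t_1,\beta_0,u$. This gives
$$\pi_{s_1}\le1+1.1\Lambda,\qquad \tau\le\pi_{t_1}+1.1\Lambda+1 .$$
At $\tau=2.6\Lambda$, the run has thus lasted at least $0.4\Lambda-2\ge700Q\lambda$.

By Lemma 5, breakthroughs have occurred at $2^k$ different positive times. This requires at least $2^k$ breakthroughs and $2^k$ raises. ∎

By averaging, the bounds can also be fixed so that the conclusion holds with only the costs random. This is the model of [2].

## A Bad Example with a Feasible Start

Negative costs can take the place of lower bounds.

**Theorem 2:** *The conclusion of part 2 of Theorem 1 also holds for networks with $n=O(k\log^3k)$ nodes and $O(n)$ arcs, with all lower bounds zero, capacities random as before, and independent costs in $[-1,1]$ having densities $O(n)$.*

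**Proof:** In the network above, give each valve lower bound 0 and a cost uniform on $[-4\Lambda,-3\Lambda]$. By (1), its modified cost is negative at all times $\tau<2.7\Lambda$. While it is unsaturated, it is therefore out of kilter, usable forward, and not usable backward. The bound $W$ on flows keeps it unsaturated.

These are the only properties of valves that were used in following the execution. Dividing all costs by $4\Lambda=O(n)$ does not change the sequence of steps. ∎

## Comparison with the Path Method

Let $m$ denote the number of arcs. We use the following result of [2]. Consider a minimum cost flow problem on a simple digraph without antiparallel arcs, with arbitrary capacities, supplies and demands. If its costs are independent, with densities on $[0,1]$ bounded by $\phi$, then the Path method makes $O(mn\phi)$ augmentations in expectation.

Zadeh's substitution $f'=f-\ell$ [11] turns the lower bounds into supplies and demands, and leaves the costs unchanged. Condition on the bounds and take $\phi=1$. On the networks of Theorem 1 we obtain:

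| Method | Augmentations under random data |
|---|---|
| Remove lower bounds, then Path | $O(n^2)$ in expectation |
| Out-of-Kilter from zero, any choice of arcs and paths | $2^{\Omega(n/\log^3n)}$ with probability $1-o(1)$ |

The substitution removes the valves, and with them the machine.

Finally, a routine counting argument shows that the low order digits of the random costs are essential.

**Theorem 3:** *On a feasible problem with integer costs in $[0,C]$, Out-of-Kilter from $f=0$, $\pi=0$ makes at most $mnC$ raises.*

**Proof:** Initially, an arc $(i,j)$ is out of kilter only if $f_{ij}<\ell_{ij}$. While this inequality holds, $j$ is labeled whenever $i$ is. Hence $\pi_j\le\pi_i$ and $\bar d_{ij}\ge0$, and the arc is in kilter once its lower bound is met.

Let $(u,v)$ be the selected arc and $f^*$ a feasible circulation. The difference $f^*-f$ contains a cycle through $(u,v)$ whose forward arcs have $f<c$ and whose backward arcs have $f>\ell$. Follow this cycle from $v$ to $u$. The node number does not increase across an out-of-kilter arc, and it increases by at most $C$ across an arc that is in kilter.

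Thus $0\le\pi_u-\pi_v\le(n-1)C$ as long as $(u,v)$ is out of kilter. Each raise increases this difference by at least 1, and at most $m$ arcs are selected. ∎
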